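# On domains of attraction of non-closed sets: A periodic long-run average approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of maximizing $\liminf_t P(X_t\in A)$ in a Markov control model with Borel state and action spaces. Ávila and Junca showed that, in countable models, this is a long-run average reward problem when some policy keeps $A$ closed. We allow $A$ to be the union of such a set and a *dominated* set, that is, a set on which the $m$-step transition probabilities are uniformly absolutely continuous with respect to a finite measure. Finite sets are dominated, and so are sets of finite volume under additive noise with a density. For these targets we prove that the optimal value is the infimum of the values of long-run average problems with periodically weighted rewards. No continuity, compactness of the action sets or recurrence is assumed. We give conditions under which one period suffices, or no weights are needed, and we extend the formula to a strictly feasible hitting constraint. Examples show that domination cannot be dropped.

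## 1 Introduction

A Markov decision process (MDP) describes a random system steered by a sequence of actions. A basic requirement on the controller is that, after a transient, the state lies in a target set $A$ with a prescribed probability at each time. For an initial distribution $\nu$, the best level that can be approached is
$$W(\nu)=\sup_\pi\ \liminf_{t\to\infty}P^\pi_\nu(X_t\in A).$$
Ávila and Junca [1] studied the associated sets of initial states.

**Definition 1.** The *domain of attraction* $\Lambda_A$ consists of the states $x$ such that $\liminf_tP_x^\pi(X_t\in A)>0$ for some policy $\pi$. Its complement is the *escape set* $\Gamma_A$. For $p\in(0,1]$, the *$p$-domain of attraction* $\Lambda_{A,p}$ is defined in the same way, with "$\ge p$" in place of "$>0$".

The main theorem of [1], Theorem 9, concerns countable models. It says that if $A$ is closed under $\pi$, then the long-run average of $\mathbf 1_A$ equals the probability of hitting $A$, which is also $\lim_tP_x^\pi(X_t\in A)$. It follows that $W$ is the optimal average reward whenever some policy keeps $A$ closed [1, Proposition 12 and Corollary 15].

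Closedness is restrictive: under additive nondegenerate Gaussian noise, no nonempty bounded set is closed. It also cannot simply be omitted. A chain that alternates between a state in $A$ and a state outside $A$ has average reward $1/2$, while $W=0$.

We show that, for a large class of targets, periodicity is the only obstruction. Let $\mathcal W_N$ be the set of nonnegative $N$-periodic sequences $c=(c_t)$ with $c_0+\dots+c_{N-1}=N$, and let $\mathcal W=\bigcup_N\mathcal W_N$. For $c\in\mathcal W$ put
$$v_c^\pi(\nu)=\limsup_{T\to\infty}\frac1T\,E_\nu^\pi\Big[\sum_{t<T}c_t\mathbf 1_A(X_t)\Big],\qquad V_c(\nu)=\sup_\pi v_c^\pi(\nu).$$
This is an ordinary long-run average problem once the time modulo $N$ is added to the state. The constant weight gives the value function $V_1$ of [1].

The average reward approach has since been used for safety and reach-avoid problems in [11]. In finite models, the criterion $W$ is known as *strong synchronization*. Doyen, Massart and Shirmohammadi [5] decide whether $W=1$ in polynomial time, and Doyen and van den Bogaard [6] show that deciding whether $W>0$ is coNP-complete. Both papers use a periodic time counter. For finite state spaces, the average time at a goal is studied in [2,4], and achievable long-run frequencies in [3,9]. We know of no earlier formula for $W$ that covers non-closed targets in infinite models. In such models there is no decomposition into finitely many end components, return times may be unbounded, and the limiting behavior of a policy need not be produced by any stationary policy.

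Our results assume that $A$ is the union of a set closed under some policy and a dominated set (Definition 2). The state and action spaces are arbitrary Borel spaces.

(i) We show that the averages of $P(X_t\in A)$ along residue classes, under any policy, can be turned into lower bounds at all large times under another policy. The loss tends to zero along the moduli $n!$ (Theorem 6). This replaces Theorem 9 of [1] and gives
$$W(\nu)=\inf_{c\in\mathcal W}V_c(\nu).$$
One period suffices if the non-closed part of $A$ is finite, or if the whole state space is dominated. Under a laziness condition, $W=V_1$ (Theorem 12).

(ii) We obtain the corresponding duality formula under a strictly feasible bound on the probability of hitting a set $B$ disjoint from the closed part of $A$ (Theorem 15).

Section 2 describes the model and states the main theorem, which is proved in Section 3. Sections 4 and 5 treat domains of attraction and the constrained problem. Section 6 contains examples and Section 7 open questions. The technical propositions are proved in the appendices.

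## 2 Markov control model and dominated sets

### 2.1 Markov decision processes

We use the standard model $(\mathbb X,\mathbb U,\{\mathbb U(x)\},Q)$ of [8]. The spaces $\mathbb X$ and $\mathbb U$ are Borel. The set of feasible state-action pairs is Borel and contains the graph of a Borel map, and $Q$ is a Borel stochastic kernel. Policies are Borel, randomized and history dependent. We write $\tau_S$ for the hitting time of $S$ and $\|\cdot\|$ for the total variation norm. All subsets of these spaces considered below are Borel.

Policies will often be described using auxiliary random variables. For a given initial distribution this adds no generality: the conditional laws of the actions given the histories form an ordinary policy with the same law of the state-action process. In particular, policies can be mixed.

### 2.2 Closed and dominated sets

**Definition 2.** A set $A_0$ is *closed under some policy* if there is $\pi$ with $P^\pi_x(X_t\in A_0\text{ for all }t)=1$ for every $x\in A_0$.

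A set $F$ is *dominated* if there are an integer $m\ge1$, a finite measure $\varphi$ on $F$, and a nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0+)=0$, such that
$$P_x^\pi(X_m\in D)\le\omega(\varphi(D))\qquad\text{for all }x\in\mathbb X,\ \pi,\ D\subset F.\tag{1}$$

A dominated set is *lazy* if $m=1$ and there is a substochastic kernel $q$ on $F$ such that

- $Q(D|x,u)\ge q(D|x)$ for all $x\in F$, $u\in\mathbb U(x)$ and $D\subset F$;
- $\int_Dq(D|x)\varphi(dx)>0$ whenever $\varphi(D)>0$.

By conditioning at time $t-m$, the bound (1) also holds for $X_t$ at every time $t\ge m$.

**Assumption 3.** The target $A$ contains a set $A_0$, possibly empty, that is closed under some policy and such that $A\setminus A_0$ is dominated.

**Remark 4.** The following sets are dominated.

(a) Every finite set in any model. Take $m=1$, counting measure and $\omega(s)=\min(s,1)$. The set is lazy if $\inf_uQ(\{x\}|x,u)>0$ at each of its points.

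(b) Every set $F$ of finite Lebesgue measure for the system $X_{t+1}=f(X_t,U_t)+\xi_t$ in $\mathbb R^n$, where $f$ is measurable and the i.i.d. noise has a density $g$. Take $m=1$ and $\omega(s)=\sup\{\int_Eg:\mathrm{Leb}(E)\le s\}$. The set is lazy if $F$ is bounded, $g$ is continuous and positive, and $f(x,u)$ is bounded over $x\in F$, $u\in\mathbb U(x)$. In that case $q$ is a small multiple of Lebesgue measure on $F$.

(c) Every set of finite Lebesgue measure for a controllable single-input system $X_{t+1}=MX_t+b(U_t+\xi_t)$ in $\mathbb R^n$, where the i.i.d. noise has a bounded density $g$. Take $m=n$. Indeed, $X_n$ is an invertible affine function of $(U_t+\xi_t)_{t<n}$, whose joint density is at most $\|g\|_\infty^n$.

The closed part of the target can be removed by the switching argument of [1, Proposition 12].

**Lemma 5.** *Under Assumption 3, replace $A_0$ by one absorbing state $*$, and replace $A$ by $A'=(A\setminus A_0)\cup\{*\}$. Then $A'$ is dominated in the new model, and it is lazy if $A\setminus A_0$ is lazy. Every sequence $(P(X_t\in A'))_t$ achievable in the new model is achievable as $(P(X_t\in A))_t$ in the original one. Every sequence achievable in the original model is bounded above, term by term, by such a sequence.*

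*Proof.* Follow $\pi$ until $\tau_{A_0}$ and keep $A_0$ closed afterwards. The probability of being in $A$ at time $t$ becomes
$$P^\pi_\nu(\tau_{A_0}\le t)+P^\pi_\nu(\tau_{A_0}>t,\ X_t\in A)\ \ge\ P_\nu^\pi(X_t\in A).$$
The left side is the probability of $A'$ in the new model. For domination, use $\varphi+\delta_*$ and redefine $\omega(s)=1$ for $s\ge1$. For laziness, put $q(\{*\}|*)=1$. ∎

### 2.3 From averages to limits

Call $a\in[0,1]^{\mathbb Z_N}$ an *average vector* of $(\nu,\pi)$ if, along some sequence of multiples $T$ of $N$ tending to infinity,
$$\frac NT\sum_{t<T,\ t\equiv j\ (\mathrm{mod}\ N)}P^\pi_\nu(X_t\in A)\longrightarrow a_j\qquad(j\in\mathbb Z_N).\tag{2}$$

**Theorem 6.** *Let $A$ be contained in a dominated set $F$. There are numbers $\delta_N\ge0$, with $\delta_{n!}\to0$, that have the following property. For every $\nu$, $\pi$ and $N$, every average vector $a\in[0,1]^{\mathbb Z_N}$ of $(\nu,\pi)$ and every $\varepsilon>0$, there is a policy $\pi'$ with*
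$$\liminf_{n\to\infty}P_\nu^{\pi'}(X_{nN+j}\in A)\ge a_j-\delta_N-\varepsilon\qquad(0\le j<N).\tag{3}$$
*Moreover, if $S$ satisfies $Q(S|x,u)=1$ for all $x\in S$ and $u\in\mathbb U(x)$, then*
$$P_\nu^{\pi'}(\tau_S<\infty)\le P_\nu^\pi(\tau_S<\infty)+\varepsilon.\tag{4}$$

The error vanishes in three cases, which are proved in Appendix C.

**Proposition 7.** *In Theorem 6 one can take $\delta_L=0$:*

*(a) for some $L$, if $F$ is finite;*

*(b) for $L=m\cdot\lfloor\varphi(\mathbb X)/s\rfloor!$, if $F=\mathbb X$ and $s>0$ satisfies $\omega(s)<1$;*

*(c) for $L=1$, if $F$ is lazy.*

## 3 Excursions and flows

Throughout this section, $A\subset F$ and $F$ satisfies (1). We cut a trajectory into excursions from $F$ and pass to a stationary limit of their laws. No policy need produce this limit exactly, but it can be imitated forever with a small total error.

### 3.1 Flows

Let $F_N=F\times\mathbb Z_N$, and let $\varphi_N$ be the product of $\varphi$ and counting measure. For a process started at $y=(x,j)$, write $Y_t=(X_t,\,j+t\bmod N)$. Policies may depend on $j$. The *record* of the excursion from $y\in F_N$ is $(\ell,e,y')$, where
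$$\ell=\min\{t\ge m:X_t\in F\},\qquad e=(\mathbf 1_A(X_i))_{0\le i<m},\qquad y'=Y_\ell.$$
If $\ell=\infty$, the record is a symbol $\partial$. Let $K^\pi(\cdot|y)$ be the law of the record under $\pi$.

Let $\mathcal C_N$ be the total variation closure of the set of measures
$$\rho\otimes K^\pi=\rho(dy)K^\pi(\cdot|y),\qquad \rho\ll\varphi_N\text{ finite},\quad\pi\text{ a policy}.\tag{5}$$
The following properties hold for the measures (5) and pass to the closure.

1. $\mathcal C_N$ is a convex cone. To add two measures of the form (5), use the first policy with probability $d\rho_1/d(\rho_1+\rho_2)$ evaluated at the starting point.
2. $\mathcal C_N$ is stable under multiplication by $\mathbf 1_D(y)$.
3. Forgetting the clock maps $\mathcal C_N$ into $\mathcal C_1$. Conversely, each $\Psi\in\mathcal C_1$ has a *lift* in $\mathcal C_N$, obtained by attaching the initial clock value $j$ and summing over $j\in\mathbb Z_N$.
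4. On $\{\ell<\infty\}$ the clock advances by $\ell$, and the $(y,y')$-marginal is absolutely continuous with respect to $\varphi_N\otimes\varphi_N$.

**Definition 8.** A *flow of order $N$* is a nonzero $\Phi\in\mathcal C_N$ that gives no mass to $\partial$, has equal $y$- and $y'$-marginals $w$, and satisfies $\theta(\Phi):=\int\ell\,d\Phi<\infty$. Its *support* is $R(\Phi)=\{dw/d\varphi_N>0\}$. Its *reward at phase $j$* is
$$z_j(\Phi)=N\sum_{i<m}\Phi\big(y\in F\times\{j-i\},\ e_i=1\big).$$
A set $D$ is *invariant* if $\mathbf 1_D(y)=\mathbf 1_D(y')$ holds $\Phi$-a.e. The flow is *ergodic* if every invariant set is $w$-null or has $w$-null complement. A complex number $\zeta$ of modulus one is an *eigenvalue* if there is a bounded measurable $f$, not $w$-a.e. zero, with
$$f(y')=\zeta^\ell f(y)\qquad\Phi\text{-a.e.}$$

The next proposition, proved in Appendix A, describes flows and shows how to imitate them.

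**Proposition 9.**

*(a) Every flow is a finite or countable sum of ergodic flows with disjoint supports, obtained by restricting $y$ to invariant sets. We call them its components.*

*(b) Every ergodic flow $\Phi$ has a period $d=d(\Phi)\ge1$ with the following properties. All eigenvalues satisfy $\zeta^d=1$. A primitive $d$-th root of unity is an eigenvalue, with an eigenfunction whose values are $d$-th roots of unity.*

*(c) Let $\Phi$ be ergodic of order $N$, let $d(\Phi)$ divide $N$, and let $\varepsilon>0$. There is a policy such that, from $w$-almost every starting point $(x,j)$,*
$$\liminf_{t\to\infty}\Big[P(X_t\in A)-\frac{z_{j+t}(\Phi)}{\theta(\Phi)}\Big]\ge-\varepsilon,$$
*and each set of positive $w$-measure is visited infinitely often by $Y_t$ with probability at least $1-\varepsilon$.*

Conversely, every average vector comes from a flow. Moreover, the original policy reaches the components with probabilities that almost match their shares of time. The proof is in Appendix B.

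**Proposition 10.** *Let $a\ne0$ be an average vector of $(\nu,\pi)$, and put $Y_t=(X_t,\,t\bmod N)$. There is a flow $\Phi$ of order $N$ with*
$$z_j(\Phi)=a_j,\qquad N\,w(D\times\{j\})\le\omega(\varphi(D))\qquad(j\in\mathbb Z_N,\ D\subset F).\tag{6}$$
*Given distinct components $\Phi_1,\dots,\Phi_k$ of $\Phi$ and $\varepsilon\in(0,1)$, there are a randomized stopping time $\sigma\ge m$ and a label, chosen by time $\sigma$, such that*
$$P_\nu^\pi(\sigma<\infty,\ \text{label}=r)\ge(1-\varepsilon)\theta(\Phi_r)\qquad(1\le r\le k).$$
*On $\{\sigma<\infty\}$ the label is some $r\in\{1,\dots,k\}$, and $Y_\sigma\in R(\Phi_r)$.*

### 3.2 Removing unwanted periods

A component in Proposition 10 may have a period that does not divide $N$. We correct this by adding a small multiple of another flow. Similar perturbations are used to merge recurrent classes in finite models [3].

Choose a countable family $(\Psi_i)$ of ergodic flows of order $1$ for which $R_\infty=\bigcup_iR(\Psi_i)$ has the largest possible $\varphi$-measure. The maximum is attained because a countable union of countable families is countable. By maximality and Proposition 9(a), the support of every flow of order $1$ lies in $R_\infty$, up to a null set. Define
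$$\Delta_N=R_\infty\setminus\bigcup_{i:\ d(\Psi_i)\mid N}R(\Psi_i),\qquad\delta_N=m\,\omega(\varphi(\Delta_N)).\tag{7}$$
The sets $\Delta_{n!}$ decrease to the empty set, so $\delta_{n!}\to0$. These numbers do not depend on $\nu$ or $\pi$.

**Proposition 11.** *Let $\Phi$ be an ergodic flow of order $N$ whose marginal $w$ is not concentrated on $\Delta_N\times\mathbb Z_N$. There is a flow $\Psi$ of order $N$ such that, for every $\eta>0$, the flow $\Phi+\eta\Psi$ is ergodic and its period divides $N$.*

*Proof.* Forgetting the clock gives a flow of order $1$, so $w$ is concentrated on $R_\infty\times\mathbb Z_N$. Hence $w$ charges $R(\Psi_i)\times\mathbb Z_N$ for some $i$ with $d(\Psi_i)\mid N$. The lift of $\Psi_i$ is a flow with this support. Therefore one of its components, $\Psi$, satisfies $\varphi_N(R(\Phi)\cap R(\Psi))>0$.

We claim that every eigenvalue $\zeta$ of $\Psi$ satisfies $\zeta^N=1$. Extend an eigenfunction $f$ by zero to the other components of the lift. Then $f(x',j+\ell)=\zeta^\ell f(x,j)$ for all $j$, $\Psi_i$-a.e. For each $\chi$ with $\chi^N=1$, the function $f_\chi(x)=\sum_j\chi^{-j}f(x,j)$ satisfies
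$$f_\chi(x')=(\zeta/\chi)^\ell f_\chi(x)\qquad\Psi_i\text{-a.e.}$$
By Fourier inversion, some $f_\chi$ is not a.e. zero. Proposition 9(b) gives $(\zeta/\chi)^{d(\Psi_i)}=1$, and the claim follows.

An invariant set of $\Phi+\eta\Psi$ is invariant for both summands. Both are ergodic and their supports overlap, so the sum is ergodic. Let $d$ be its period. The eigenfunction given by Proposition 9(b) has modulus one, so it is also an eigenfunction of $\Psi$. Its eigenvalue is a primitive $d$-th root of unity, and the claim gives $d\mid N$. ∎

### 3.3 Proof of Theorem 6

If $a=0$, take $\pi'=\pi$. Otherwise let $\Phi$ be given by Proposition 10, and assume $\varepsilon<1$.

By (6), the components concentrated on $\Delta_N\times\mathbb Z_N$ contribute at most $\delta_N$ to each $z_j(\Phi)$. Choose finitely many of the other components, $\Phi_1,\dots,\Phi_k$, so that
$$a_j-\delta_N-\varepsilon\le\sum_rz_j(\Phi_r)\le1\qquad\text{for all }j.$$
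By Proposition 11 there are ergodic flows $\Phi_r'\ge\Phi_r$ whose periods divide $N$ and which satisfy $(1-\varepsilon)\theta(\Phi'_r)\le\theta(\Phi_r)$.

Let $\pi'$ follow $\pi$ until the time $\sigma$ of Proposition 10. If the label is $r$, it then switches to the policy of Proposition 9(c) for $\Phi'_r$.

Since $\sigma\ge m$ takes countably many values, (1) shows that $Y_\sigma$ almost surely avoids any given $\varphi_N$-null subset of $F_N$. When the label is $r$, the point $Y_\sigma$ lies in $R(\Phi_r)$, so Proposition 9(c) applies to it almost surely. Fatou's lemma gives
$$\begin{aligned}
\liminf_nP_\nu^{\pi'}(X_{nN+j}\in A)
&\ge\sum_r(1-\varepsilon)\theta(\Phi_r)\frac{z_j(\Phi_r')}{\theta(\Phi_r')}-\varepsilon\\
&\ge(1-\varepsilon)^2\sum_rz_j(\Phi_r)-\varepsilon\ \ge\ a_j-\delta_N-4\varepsilon.
\end{aligned}$$

For (4), note that the event $\{\tau_S<\infty,\ \tau_S\le\sigma\}$ has the same probability under both policies. Consider now the event that $\sigma<\tau_S$ and the label is $r$. On it, $Y_\sigma$ lies in $D=R(\Phi_r)\setminus(S\times\mathbb Z_N)$. If $\varphi_N(D)=0$, this event is null. Otherwise the process returns to $D$ infinitely often with conditional probability at least $1-\varepsilon$. In that case it never enters $S$, because it could not leave $S$ again. This proves (4). Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

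## 4 Domain of attraction

**Theorem 12.** *Suppose that Assumption 3 holds.*

*(a) There are numbers $\delta_N$, with $\delta_{n!}\to0$, such that for all $\nu$ and $N$,*
$$W(\nu)\le\min_{c\in\mathcal W_N}V_c(\nu)\le W(\nu)+\delta_N.$$
*In particular, $W(\nu)=\inf_{c\in\mathcal W}V_c(\nu)$.*

*(b) If $A\setminus A_0$ is finite, or if $\mathbb X$ is dominated, there is an integer $L$ such that $W(\nu)=\min_{c\in\mathcal W_L}V_c(\nu)$ for all $\nu$.*

*(c) If $A\setminus A_0$ is lazy, then $W=V_1$.*

*(d) The values $V_c$ do not change if $\limsup$ is replaced by $\liminf$ in their definition.*

*Proof.* By Lemma 5 we may assume that $A$ is dominated. The inequality $W\le V_c$ holds because $c$ is nonnegative and has mean one.

Fix $\nu$ and $N$, and let $\mathcal A$ be the set of average vectors of all policies. The upper limit defining $v_c^\pi$ can be taken along multiples of $N$. Hence
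$$V_c(\nu)=\sup_{a\in\mathcal A}\frac1N\sum_jc_ja_j\qquad(c\in\mathcal W_N).$$
The finite-dimensional minimax theorem gives
$$\min_{c\in\mathcal W_N}V_c(\nu)=\sup_{a\in\operatorname{conv}\mathcal A}\ \min_ja_j.$$
Write $a\in\operatorname{conv}\mathcal A$ as a finite convex combination of average vectors. Apply Theorem 6 to each of them, and mix the resulting policies with the same coefficients. The mixture satisfies (3) for $a$, so $W(\nu)\ge\min_ja_j-\delta_N-\varepsilon$. This proves (a).

Parts (b) and (c) follow from Proposition 7. When $\mathbb X$ is dominated, we work in the original model with $F=\mathbb X$.

For (d), fix $c$ and $\pi$, and let $N=n!$ be a multiple of the period of $c$. Choose an average vector $a$ with $v_c^\pi(\nu)=N^{-1}\sum_jc_ja_j$. By (3), the lower limit of the weighted averages under $\pi'$ is at least $v_c^\pi(\nu)-\delta_{n!}-\varepsilon$. Let $n\to\infty$ and $\varepsilon\to0$. ∎

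The empty set is lazy, so (c) contains the closed case of [1]. By Remark 4(b), it also shows that the unweighted formula holds for every bounded target under additive nondegenerate Gaussian noise, provided that $f$ is bounded over the target. Part (d) extends, for these rewards, a property known for finite state spaces [2].

**Corollary 13.** *Under Assumption 3, let $V^\circ(x)=\inf_{c\in\mathcal W}V_c(\delta_x)$. Then*
$$\Lambda_A=\{V^\circ>0\},\qquad\Gamma_A=\{V^\circ=0\},\qquad\{V^\circ>p\}\subset\Lambda_{A,p}\subset\{V^\circ\ge p\}.$$

*Proof.* By definition these relations hold with $W(\delta_x)$ in place of $V^\circ(x)$. Apply Theorem 12(a). ∎

**Remark 14.** The last inclusion can be strict even for closed targets in countable models, so the corresponding equality in [1, Corollary 15] needs the supremum to be attained. Suppose that action $n$ leads from $x$ to an absorbing target with probability $1-1/n$, and otherwise to an absorbing state outside the target. Then $V^\circ(x)=1$, but $x\notin\Lambda_{A,1}$.

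## 5 Attraction with a hitting constraint

Given a set $B$ and a level $\beta$, consider
$$W_B(\nu,\beta)=\sup\Big\{\liminf_tP_\nu^\pi(X_t\in A)\ :\ P^\pi_\nu(\tau_B<\infty)\le\beta\Big\}.$$
If $A=A_0$ is disjoint from $B$, this is the value of Problem (P2) in [1]. As in that paper, we add the flag $I_t=\mathbf 1\{\tau_B\le t\}$ to the state. Define
$$V_{c,\lambda}(\nu)=\sup_\pi\ \limsup_{T\to\infty}\frac1TE_\nu^\pi\Big[\sum_{t<T}\big(c_t\mathbf 1_A(X_t)-\lambda I_t\big)\Big].$$

**Theorem 15.** *Suppose that Assumption 3 holds, that $B\cap A_0=\emptyset$, and that some policy satisfies $P^\pi_\nu(\tau_B<\infty)<\beta$. Then*
$$W_B(\nu,\beta)=\inf_{c\in\mathcal W,\ \lambda\ge0}\big[\lambda\beta+V_{c,\lambda}(\nu)\big].$$

*Proof.* The switch in Lemma 5 does not increase the probability of hitting $B$, so we may assume that $A$ is dominated. In the model with the flag, $A\times\{0,1\}$ is dominated, and no action leaves $S=\mathbb X\times\{1\}$.

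Since $E^\pi_\nu I_t\to P_\nu^\pi(\tau_B<\infty)$, we have
$$V_{c,\lambda}(\nu)=\sup_\pi\big[v_c^\pi(\nu)-\lambda P_\nu^\pi(\tau_B<\infty)\big].$$
This gives the inequality "$\le$".

For the converse, fix $N$. Let $\mathcal B$ be the convex hull of the pairs $(a,b)$, where $a$ is an average vector of a policy and $b$ is its probability of hitting $B$. Lagrange duality under Slater's condition, followed by the minimax theorem, gives
$$G_N:=\sup\{\min_ja_j:(a,b)\in\mathcal B,\ b\le\beta\}=\inf_{\lambda\ge0}\ \min_{c\in\mathcal W_N}\big[\lambda\beta+V_{c,\lambda}(\nu)\big].$$
By (3), (4) and mixing, some policy has objective value at least $G_N-\delta_N-2\varepsilon$ and hitting probability at most $\beta+\varepsilon$.

Fix a policy with hitting probability $\beta-\gamma$, where $\gamma>0$, and use it instead with probability $\varepsilon/(\gamma+\varepsilon)$. The resulting mixture is feasible and loses at most $\varepsilon/\gamma$ in the objective. Hence $W_B(\nu,\beta)\ge G_N-\delta_N$. Take $N=n!$ and let $n\to\infty$. ∎

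## 6 Examples

The following uncontrolled chains show the limits of Theorem 12.

**Absolute continuity alone is not enough.** Let the chain move from $x$ to $x+1$ on the nonnegative integers, and let $A$ be the set of non-squares. All transition probabilities are absolutely continuous with respect to $\sum_x2^{-x}\delta_x$. Yet $W=0$, while $V_c=1$ for every $c$.

**Compactness and weak continuity are not enough.** Take an irrational rotation of the circle, and let $A$ be a half circle. Orbits are equidistributed along every residue class, so $V_c=1/2$ for every $c$. However, $W(\delta_x)=0$ for all $x$.

**The infimum need not be attained.** The states are $(i,r,b)$, with $i$ prime, $r\in\mathbb Z_i$ and $b\in\{0,1\}$. The chain moves to $(i,r+1,1)$ with probability $2^{-i}$, and to $(i,r+1,0)$ otherwise. The set $A=\{r\ne0,\ b=1\}$ is dominated, with $m=1$ and $\varphi(\{(i,r,1)\})=2^{-i}$.

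Let $\nu$ charge exactly the states $(i,0,0)$. Then $P_\nu(X_{n!}\in A)\le2^{-n}$, so $W(\nu)=0$. If $c\in\mathcal W_N$ and the prime $i$ does not divide $N$, then
$$V_c(\nu)\ge\nu(\{(i,0,0)\})\,2^{-i}(1-1/i)>0.$$
Thus unbounded periods are needed in Theorem 12(a).

## 7 Future work

Our proof gives no rate for $\delta_{n!}$, and it would be useful to bound it for concrete systems. It also leaves open when $W$ is attained, which determines the boundary case in Corollary 13. Finally, the rotation example suggests looking for a formula with almost periodic weights for targets that are not dominated.

## Appendix A. Proof of Proposition 9

We use the following form of the convergence theorem for periodic chains [10, Theorems 5.4.4 and 13.3.4]. Let $P$ be a transition kernel on a Borel space, with invariant probability $\mu$. Suppose that $P$ is irreducible: for some nonzero measure, every set of positive measure is reached with positive probability from every point. Then there are $d\ge1$ and a measurable $\mathbb Z_d$-valued function $\gamma$ such that, from $\mu$-almost every point $z$, the value of $\gamma$ almost surely increases by one at each step, and
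$$\big\|P^t(z,\cdot)-d\,\mu\big(\cdot\cap\{\gamma=\gamma(z)+t\}\big)\big\|\to0.\tag{8}$$

**Part (a).** The $(y,y')$-marginal of $\Phi$ is absolutely continuous with respect to $\varphi_N\otimes\varphi_N$ and is concentrated on $R(\Phi)^2$. It is therefore absolutely continuous with respect to $w\otimes w$.

Suppose that the $\sigma$-field of invariant sets has a nonatomic part $D$ with $w(D)>0$. Split $D$ into $n$ invariant sets $D_i$ of equal measure. The set $\bigcup_iD_i\times D_i$ has $\Phi$-mass $w(D)$, while its $w\otimes w$-measure is $w(D)^2/n$. For large $n$ this contradicts absolute continuity. Hence the invariant $\sigma$-field is purely atomic modulo $w$. The restrictions of $\Phi$ to its atoms are the required ergodic flows.

**Part (b).** Write $\Phi=w\otimes K$. The *ideal process* draws successive records from $K$, each starting at the endpoint of the previous one. Its *epochs* are the partial sums of the lengths, beginning with $0$.

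Choose a set $R'$ of full $w$-measure such that, for $y\in R'$, the law of $y'$ under $K(\cdot|y)$ is absolutely continuous with respect to $w$, and the clock advances by $\ell$. Started in $R'$, the ideal process stays in $R'$.

The stationary chain of endpoints is ergodic, because its invariant sets are trivial. By Birkhoff's theorem, it visits any set of positive $w$-measure infinitely often from $w$-almost every point. By absolute continuity, the same holds from every point of $R'$.

Define a countdown chain on $R'\times\{0,1,\dots\}$. It moves from $(y,0)$ to $(y',\ell-1)$ according to $K$, and from $(y,i)$ to $(y,i-1)$ when $i\ge1$. It is at level $0$ exactly at the epochs. By the previous paragraph it is irreducible. The equality of the marginals of $\Phi$ shows that
$$\mu(D\times\{i\})=\Phi(\ell>i,\ y'\in D)/\theta(\Phi)$$
is an invariant probability. Its restriction to level $0$ is $w/\theta(\Phi)$. Let $d$ and $\gamma$ be as in (8).

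If $\zeta$ is a primitive $d$-th root of unity, then $f(y)=\zeta^{\gamma(y,0)}$ is an eigenfunction for $\zeta$.

Conversely, let $f$ be an eigenfunction for an arbitrary eigenvalue $\zeta$, and put $g(y,i)=\zeta^{-i}f(y)$. For $w$-almost every $y$, the countdown chain started at $(y,0)$ has $g$-value $\zeta^tf(y)$ at time $t$, almost surely. By (8), the sequence $\zeta^{nd}f(y)$ converges as $n\to\infty$. Taking $y$ with $f(y)\ne0$ gives $\zeta^d=1$.

**Part (c).** Start the ideal process at a point $(x,j)\in R'$ for which (8) holds. Since $d\mid N$, the average of the laws of the countdown chain at times $t,\dots,t+N-1$ converges to $\mu$.

These $N$ laws live on disjoint sets, because at time $t$ the state $((x',j'),i)$ satisfies $j'-i\equiv j+t$. Thus the law at time $t$ differs from $N$ times the restriction of $\mu$ to that set by a term tending to zero in norm. Restricting to level $0$ gives
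$$\Big\|P(t\text{ is an epoch with state in }\cdot\,)-\frac N{\theta(\Phi)}\,w\big(\cdot\cap(F\times\{j+t\})\big)\Big\|\to0.$$
Call $t$ *marked* if, for some $i<m$, the time $t-i$ is an epoch whose outgoing record has $e_i=1$. These $m$ events are disjoint because all lengths are at least $m$. Therefore
$$P(t\text{ is marked})-z_{j+t}(\Phi)/\theta(\Phi)\to0.\tag{9}$$

It remains to imitate the ideal process. Choose measures $\rho_k\otimes K^{\pi_k}$ converging to $\Phi$ in norm. The kernels are stochastic, since the outcome $\partial$ is included, so $\rho_k\to w$ in norm. It follows that
$$\int\|K^{\pi_k}(\cdot|y)-K(\cdot|y)\|\,w(dy)\to0.$$
After passing to a subsequence and removing a null set from $R'$, the integrand tends to zero at every $y\in R'$.

When the $n$-th excursion starts at $y\in R'$, where $n\ge1$, use the first $\pi_k$ for which this integrand is at most $\varepsilon2^{-n}$. This choice is measurable. If an excursion starts outside $R'$, act arbitrarily.

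The controlled and ideal sequences of records can then be coupled so that they coincide with probability at least $1-\sum_n\varepsilon2^{-n}=1-\varepsilon$. On that event, $X_t\in A$ at every marked time, and the two processes have the same endpoints. Both assertions follow, from (9) and from the recurrence established in part (b). ∎

## Appendix B. Proof of Proposition 10

**Step 1: empirical measures.** Under $P^\pi_\nu$, define the epochs by
$$s_0=\min\{t\ge m:X_t\in F\},\qquad s_{n+1}=\min\{t\ge s_n+m:X_t\in F\}.$$
For a finite epoch $t$, let $Z_t$ consist of $Y_t$ and the record of the excursion starting at $t$, and let $\ell_t$ be its length. Put
$$\Phi^T=\frac1T\sum_{t<T}P_\nu^\pi(t\text{ is an epoch},\ Z_t\in\cdot\,).$$

Each summand has the form (5). Its first marginal is absolutely continuous by (1). The required policy samples a past history from its conditional law given $Y_t$ and the event that $t$ is an epoch, and then continues with $\pi$. Hence $\Phi^T\in\mathcal C_N$.

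The intervals $[t,t+\ell_t)$ are disjoint, and at most one of them is infinite. Consequently, for every integer $M\ge1$,
$$\Phi^T(\partial)\le\frac1T,\qquad\Phi^T(\ell>M)\le\frac1M+\frac1T,\qquad\int\ell\,\mathbf 1\{\ell\le M\}\,d\Phi^T\le\frac{T+M}T.\tag{10}$$

**Step 2: a limit in $\mathcal C_N$.** Let $E\subset F^2$ satisfy $(\varphi\otimes\varphi)(E)\le\eta^2$. The points $x$ whose section satisfies $\varphi(E_x)>\eta$ form a set of $\varphi$-measure at most $\eta$. Applying (1) at time $t$, and then conditionally on the history at time $t$, gives
$$P_\nu^\pi\big((X_t,X_{t+\ell})\in E\big)\le2\omega(\eta)\qquad(t,\ell\ge m).$$
Thus, for each fixed $(\ell,e)$, the densities of $\Phi^T$ with respect to $\varphi_N\otimes\varphi_N$ are uniformly integrable.

By the Dunford–Pettis theorem [7], a bounded uniformly integrable sequence over a finite measure has a weakly convergent subsequence in $L^1$. Apply this to each $(\ell,e)$ along the sequence in (2), and take a diagonal subsequence. By the tail bound in (10), the restrictions of $\Phi^T$ to $\{\ell<\infty\}$ converge weakly in $L^1$ to a measure $\Phi$. In particular, the integrals of all bounded measurable functions converge. From now on $T$ runs through this subsequence.

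By Mazur's theorem [7], convex combinations of the tails of a weakly convergent sequence converge in norm. Since $\Phi^T(\partial)\to0$, and $\mathcal C_N$ is closed and convex, we obtain $\Phi\in\mathcal C_N$.

**Step 3: properties of the limit.** The endpoint of one excursion is the starting point of the next. Hence the two marginals of $\Phi^T$ differ by at most $2/T$ on every set, and those of $\Phi$ are equal. The last bound in (10) gives $\theta(\Phi)\le1$.

Since $A\subset F$, every visit to $A$ at a time $t\ge m$ lies in exactly one window $[s_n,s_n+m)$. The initial segment, the window crossing $T$ and a possible infinite excursion account for at most $3m$ visits. Thus (2) gives $z_j(\Phi)=a_j$. In particular $\Phi\ne0$, so $\Phi$ is a flow.

Finally, at most $T/N$ times $t<T$ satisfy $t\equiv j$, and all epochs are at least $m$. The inequality in (6) therefore follows from (1).

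**Step 4: the stopping rule.** Choose $M$ such that $\int\ell\,\mathbf 1\{\ell\le M\}\,d\Phi_r>(1-\varepsilon)\theta(\Phi_r)$ for $r=1,\dots,k$. Define
$$\xi_r^T=\frac1{T+M}\sum_{\text{epochs }t<T}\ell_t\,\mathbf 1\{\ell_t\le M,\ Y_t\in R(\Phi_r)\}.$$
These variables are determined by the history at time $T+M$. They satisfy $\sum_r\xi_r^T\le1$, because both the supports and the excursion intervals are disjoint. By Step 2,
$$E^\pi_\nu\,\xi_r^T\to\int\ell\,\mathbf 1\{\ell\le M\}\,d\Phi_r.$$

Let $H_r$ be the event that $Y_t\in R(\Phi_r)$ infinitely often. Outside $H_r$ we have $\xi_r^T\to0$. By bounded convergence, we can fix a large $T\ge m$ such that
$$E_\nu^\pi[\xi_r^T\mathbf 1_{H_r}]\ge(1-\varepsilon)\theta(\Phi_r)\qquad(1\le r\le k).$$

At time $T+M$, choose the label $r$ with probability $\xi_r^T$. Let $\sigma$ be the first time $t\ge T+M$ at which $Y_t\in R(\Phi_r)$. If no label is chosen, put $\sigma=\infty$. When the label is $r$ and $H_r$ occurs, $\sigma$ is finite. The last display gives the required bound. ∎

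## Appendix C. Proof of Proposition 7

If $F$ is finite, finitely many supports $R(\Psi_i)$ cover $R_\infty$. A common multiple $L$ of their periods gives $\Delta_L=\emptyset$. This proves (a).

For (b) and (c), by (7) it suffices to show that the period $d$ of every ergodic flow $\Psi$ of order $1$ divides $L$. Let $w$ be the marginal of $\Psi$. Let $\zeta$ be a primitive $d$-th root of unity, with the finite-valued eigenfunction $f$ of Proposition 9(b). Choose a value $\alpha$ with $w(f=\alpha)>0$.

In case (b), every excursion has length $m$. Let $d'$ be the order of $\zeta^m$, and consider the disjoint sets $D_i=\{f=\alpha\zeta^{mi}\}$ for $i\in\mathbb Z_{d'}$. The flow maps $D_i$ into $D_{i+1}$, so these sets have the same positive $w$-measure. Moreover,
$$w(D_i)=\Psi(y\in D_i,\ y'\in D_{i+1})\le w(D_i)\,\omega(\varphi(D_{i+1})).$$
The inequality holds for the measures (5), with $w$ replaced by $\rho$, and passes to norm limits. Hence $\varphi(D_i)>s$ for every $i$, and $d'\le\varphi(\mathbb X)/s$. Since $d$ divides $md'$, it divides $L$.

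In case (c), let $D=\{f=\alpha\}\cap R(\Psi)$. Passing to the limit from (5) in the same way gives
$$\Psi(y\in D,\ \ell=1,\ y'\in D)\ge\int_Dq(D|x)\,w(dx).$$
The right side is positive by laziness, because $w$ and $\varphi$ are equivalent on $D$. On this event the eigenfunction identity reads $\alpha=\zeta\alpha$. Thus $\zeta=1$ and $d=1$. ∎
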